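# A SHORT PROOF OF SECOND-ORDER CONVERGENCE FOR THE ADAPTIVE LINESEARCH ALGORITHM OF GOULD, LUCIDI, ROMA AND TOINT

Claude

*Autonomous unpublished manuscript*

At each iteration, the adaptive linesearch algorithm of Gould, Lucidi, Roma and Toint searches along either a gradient-related direction or a direction of sufficient negative curvature. Its authors showed that, for a twice continuously differentiable function with a compact level set, all limit points of an infinite sequence of iterates are second-order critical. We give a short, self-contained proof of this theorem. We keep the original hypotheses, and make explicit a necessary convention on when the curvature direction may be zero.

The proof follows a single number, the rate of decrease that wins the algorithm's selection test. One Taylor estimate shows both that the linesearches terminate and that this number tends to zero. The first- and second-order conditions then follow together, without Lipschitz assumptions.

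*Keywords:* Linesearch algorithms; Negative curvature; Second-order critical points; Convergence analysis

## 1. INTRODUCTION

The problem studied in this note is

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g(x)$ and a continuous Hessian $H(x)$. A point $x$ is *second-order critical* if $g(x)=0$ and $H(x)$ is positive semidefinite.

Linesearch methods that seek such points usually compute a gradient-related direction $s_k$ and a negative curvature direction $d_k$. McCormick [6] and Moré and Sorensen [7] search along a curve built from both. Mukai and Polak [8] combine an eigenvector with the steepest descent direction when the Hessian is indefinite. Gould, Lucidi, Roma and Toint [5] instead compare the predicted rates of decrease along $s_k$ and $d_k$, and search along only one of them. Their main result [5, Theorem 3.1] is that every limit point is second-order critical, provided that the initial level set is compact and the directions satisfy the two conditions recalled in Section 2.

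The proof in [5] has several stages. Termination of the two linesearches is established by two arguments by contradiction. To prove stationarity, the iterations are divided according to the direction used, and each class is divided again according to whether the stepsizes tend to zero. One of these cases also needs a convergent subsequence of normalized directions. A further argument by contradiction then deals with the Hessian.

Other methods that select between directions have since been proposed by Olivares, Moguerza and Prieto [9] and by Fasano and Lucidi [4]. Zeng, Liu, Ouyang and Milzarek [12] use a forward and backward linesearch like that of [5], and obtain second-order convergence under a Kurdyka–Łojasiewicz inequality and a condition on the detection of curvature. The analyses closest in form to ours are those of Curtis and Robinson [3] and Royer and Wright [11], which bound the decrease at each iteration from below. In particular, [3, Theorem 2] uses a selection rule to control both criticality measures by one inequality. Both papers assume Lipschitz continuous first and second derivatives. The stepsizes in [3] come from upper-bounding models, while [11] uses a cubic acceptance test and a separate lemma for each of four kinds of step. Their results therefore do not contain the theorem of [5].

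Our aim is to prove that theorem directly, for the unmodified algorithm. We use two observations. First, the selection test bounds the losing rate by a multiple of the winning rate, so it suffices to show that the winning rate tends to zero. Second, the acceptance test always compares $f$ with one of its own Taylor polynomials, of degree $j=1$ or $j=2$. At distance $t\le1$, this polynomial predicts a decrease of at least $t^j$ times the winning rate, while its error is uniformly $o(t^j)$.

The remaining ideas are classical. Bounding a step from below by means of a rejected trial step goes back to Armijo [1]. Deducing convergence from a uniform decrease away from the desired points is the principle behind Polak's algorithm models [10]. Comparing a predicted decrease with the Taylor error on a small ball is standard in trust-region theory [2, Chapter 6].

Section 2 recalls the algorithm and proves the Taylor estimate. Section 3 proves the theorem and comments on its hypotheses.

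## 2. THE ADAPTIVE LINESEARCH ALGORITHM

We write $g_k=g(x_k)$ and $H_k=H(x_k)$, and denote the smallest eigenvalue of $H_k$ by $\lambda_{\min}(H_k)$. We use the Euclidean norm and the matrix norm that it induces. The initial level set is

$$\Omega_0=\{x\in\mathbb R^n : f(x)\le f(x_0)\}.$$

Since the algorithm of [5] normalizes every nonzero $d_k$ before using it, we take $d_k$ to be zero or a unit vector from the outset. The requirements on the directions are as follows.

**CONDITION 1** *There are constants $c_1,c_2>0$ such that, for all $k$,*

$$g_k^Ts_k\le -c_1\|g_k\|^2,\qquad \|s_k\|\le c_2\|g_k\|.$$

**CONDITION 2** *There are a constant $\theta\in(0,1)$ and a function $\eta:\mathbb R^+\to\mathbb R^+$, with $\eta(t)\to0$ as $t\to0$, such that, for all $k$,*

$$g_k^Td_k\le0,\qquad d_k^TH_kd_k\le0,\qquad d_k^TH_kd_k\le\theta\lambda_{\min}(H_k)+\eta(\|g_k\|).$$

In [5] the last inequality is written before normalization, with a factor $\|d_k\|^2$ on the right. The two forms agree when $d_k\neq0$. When $d_k=0$ the printed form is vacuous, whereas ours requires $\theta\lambda_{\min}(H_k)+\eta(\|g_k\|)\ge0$. A convention of this kind is used tacitly in [5], just before its inequality (3.8). Remark 3.2 shows that ours excludes only runs for which the conclusion of the theorem is false.

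### 2.1. The Algorithm

Given a direction $p_k$, we say that a stepsize $\alpha>0$ *passes* if

$$f(x_k+\alpha p_k)\le f(x_k)+\mu\Big(\alpha g_k^Tp_k+\tfrac12\alpha^2\min[0,\,p_k^TH_kp_k]\Big), \tag{2.1}$$

and that it *fails* otherwise.

**Step 0 (Initialization).** Choose $x_0\in\mathbb R^n$, $\beta\in(0,1)$, $\tau>0$ and $\mu\in(0,\frac12)$, and put $k=0$.

**Step 1 (Stopping test).** Stop if $g_k=0$.

**Step 2 (Selection).** Obtain $s_k$ and $d_k$, and form the two rates

$$a_k=-\frac{g_k^Ts_k}{\|s_k\|},\qquad b_k=-g_k^Td_k-\tfrac12d_k^TH_kd_k .$$

Perform Step 3 if $a_k\ge\tau b_k$, and Step 4 if $a_k<\tau b_k$. Then go to Step 5.

**Step 3 (Search along $p_k=s_k$).** Let $\alpha_k$ be the first of $1,\beta,\beta^2,\dots$ that passes.

**Step 4 (Search along $p_k=d_k$).** Pick any $\sigma_k>0$. If $\sigma_k$ passes, try $\sigma_k/\beta,\sigma_k/\beta^2,\dots$ until one fails, and let $\alpha_k$ be the last stepsize that passed. If $\sigma_k$ fails, let $\alpha_k$ be the first of $\beta\sigma_k,\beta^2\sigma_k,\dots$ that passes.

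**Step 5 (Update).** Put $x_{k+1}=x_k+\alpha_kp_k$, increase $k$ by one and return to Step 1.

This is the algorithm of [5] in different notation. Indeed, $d_k=0$ gives $b_k=0$ and so leads to Step 3, and in Step 4 the minimum in (2.1) equals $d_k^TH_kd_k$.

Condition 2 gives $b_k\ge0$. Condition 1 and the Cauchy–Schwarz inequality give

$$0<\frac{c_1}{c_2}\|g_k\|\le a_k\le\|g_k\|\le\frac{\|s_k\|}{c_1}. \tag{2.2}$$

Define the *winning rate* by $r_k=a_k$ if Step 3 is performed and $r_k=b_k$ if Step 4 is performed. By the test in Step 2,

$$\max[a_k,b_k]\le\max[\tau,1/\tau]\;r_k . \tag{2.3}$$

In particular $r_k>0$.

We measure steps by their length $t=\alpha\|p_k\|$. With $u_k=p_k/\|p_k\|$, the test (2.1) reads

$$f(x_k)-f(x_k+tu_k)\ge\mu\,\phi_k(t),\qquad\text{where}\quad \phi_k(t)=-t\,g_k^Tu_k-\tfrac12t^2\min[0,\,u_k^TH_ku_k]. \tag{2.4}$$

Both coefficients of $\phi_k$ are nonnegative, so $\phi_k$ is nonnegative and nondecreasing for $t\ge0$.

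Let $j_k=1$ if $u_k^TH_ku_k>0$, and $j_k=2$ otherwise. Then $\phi_k$ is exactly the Taylor polynomial of order $j_k$, at $t=0$, of $f(x_k)-f(x_k+tu_k)$. Moreover,

$$\phi_k(t)\ge r_k\,t^{j_k}\qquad(0\le t\le1). \tag{2.5}$$

To see this, note that by Condition 2 the case $j_k=1$ can occur only in Step 3, and then $\phi_k(t)=r_kt$. If $j_k=2$, then $\phi_k(t)\ge\phi_k(1)t^2$, and we have $\phi_k(1)\ge a_k$ in Step 3 and $\phi_k(1)=b_k$ in Step 4.

The next lemma is the only estimate of $f$ that we need.

**LEMMA 2.1** *Let $f$ be twice continuously differentiable, let $\Omega_0$ be compact and let Conditions 1 and 2 hold. For each $\varepsilon>0$ there is a $\delta\in(0,1]$, independent of $k$, such that (2.4) holds for all $t\in(0,\delta]$ whenever $x_k\in\Omega_0$ and $r_k\ge\varepsilon$. Consequently every linesearch terminates and all iterates lie in $\Omega_0$.*

*Proof* The functions $g$ and $H$ are uniformly continuous on the compact set of points at distance at most one from $\Omega_0$. Choose $\delta\in(0,1]$ such that

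$$\|g(y)-g(x)\|\le\tfrac12\varepsilon\quad\text{and}\quad\|H(y)-H(x)\|\le\varepsilon\qquad\text{for } x\in\Omega_0,\ \|y-x\|\le\delta .$$

For $0<t\le\delta$, the remainder in the Taylor expansion of order $j_k$ is then at most $\frac12\varepsilon t^{j_k}$ in absolute value. Hence, by (2.5),

$$f(x_k)-f(x_k+tu_k)\ \ge\ \phi_k(t)-\tfrac12\varepsilon t^{j_k}\ \ge\ \tfrac12\phi_k(t)\ \ge\ \mu\,\phi_k(t),$$

which is (2.4).

If $x_k\in\Omega_0$, the choice $\varepsilon=r_k$ shows that backtracking terminates. Every trial point that passes lies in the bounded set $\Omega_0$, so forward stepping also terminates, and $x_{k+1}\in\Omega_0$. Induction on $k$ completes the proof. ∎

## 3. CONVERGENCE ANALYSIS

We can now prove Theorem 3.1 of [5].

**THEOREM 3.1** *Let $f$ be twice continuously differentiable, let $\Omega_0$ be compact and let Conditions 1 and 2 hold. If the algorithm generates an infinite sequence $\{x_k\}$, then*

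$$\lim_{k\to\infty}\|g_k\|=0\qquad\text{and}\qquad\liminf_{k\to\infty}\lambda_{\min}(H_k)\ge0 .$$

*In particular, every limit point $x_*$ of $\{x_k\}$ lies in $\Omega_0$, satisfies $g(x_*)=0$, and has $H(x_*)$ positive semidefinite.*

*Proof* Fix $\varepsilon>0$ and take $\delta$ from Lemma 2.1, reduced if necessary so that $\delta\le c_1\varepsilon$. Consider an iteration with $r_k\ge\varepsilon$, and let $t_k=\|x_{k+1}-x_k\|$. Either the trial length $t_k/\beta$ failed, in which case $t_k>\beta\delta$ by the lemma, or Step 3 accepted $\alpha_k=1$, in which case $t_k=\|s_k\|\ge c_1r_k\ge\delta$ by (2.2). In both cases (2.4) and (2.5) give

$$f(x_k)-f(x_{k+1})\ \ge\ \mu\,\phi_k(t_k)\ \ge\ \mu\,\phi_k(\beta\delta)\ \ge\ \mu\,\varepsilon\,(\beta\delta)^2 .$$

The sequence $\{f(x_k)\}$ is nonincreasing and bounded below, so only finitely many iterations have $r_k\ge\varepsilon$. Thus $r_k\to0$, and (2.3) gives $a_k\to0$ and $b_k\to0$. By (2.2) and Condition 2,

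$$\|g_k\|\le\frac{c_2}{c_1}a_k\to0$$

and

$$\theta\lambda_{\min}(H_k)\ \ge\ d_k^TH_kd_k-\eta(\|g_k\|)\ \ge\ -2b_k-\eta(\|g_k\|)\to0 .$$

The assertion about limit points follows because $\Omega_0$ is closed and $g$ and $H$ are continuous. ∎

The two remarks below play no part in the proof. They show that the two points made explicit in our statement do not weaken the result of [5].

*Remark 3.2 (Zero curvature directions).* The theorem is false if $d_k=0$ is allowed without restriction. Take

$$f(y,z)=\tfrac14y^2+(z^2-1)^2,\qquad x_0=(1,0),\qquad s_k=-g_k,\qquad d_k=0. \tag{3.1}$$

At $(y,0)$ the unit stepsize decreases $f$ by $\frac3{16}y^2$, while (2.1) asks for $\frac\mu4y^2$. Hence $x_k=(2^{-k},0)$, and the iterates converge to the origin, where the Hessian is $\operatorname{diag}(\frac12,-4)$.

Conversely, suppose that $\Omega_0$ is compact, and consider any infinite run that satisfies the conditions as printed in [5] and whose limit points are all second-order critical. By compactness, $\nu_k=\max[0,-\lambda_{\min}(H_k)]$ tends to zero. Put

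$$\tilde\eta(t)=\sup\{\nu_k:\|g_k\|\le t\},$$

with $\sup\emptyset=0$. Since no $g_k$ vanishes, $\tilde\eta(t)\to0$ as $t\to0$. Also $\theta\lambda_{\min}(H_k)+\tilde\eta(\|g_k\|)\ge0\ge d_k^TH_kd_k$ for every $k$, so the run satisfies our Condition 2 with $\tilde\eta$ in place of $\eta$. Theorem 3.1 therefore covers every infinite run for which the conclusion of [5] holds.

*Remark 3.3 (Finite termination).* Like the proof in [5], Theorem 3.1 concerns infinite sequences. If the algorithm stops in Step 1, the last iterate is stationary, but its Hessian has not been examined and may be indefinite. This happens for the function in (3.1) when $x_0$ is the origin.

## 4. CONCLUSIONS

We have reproved the convergence theorem of [5] for a twice continuously differentiable function with a compact level set, under Conditions 1 and 2. Whenever the winning rate is at least $\varepsilon$, all steps shorter than a fixed length pass the test, and so the objective decreases by a fixed amount. The winning rate must therefore tend to zero, and the selection test forces the other rate to do the same.

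A single Taylor estimate replaces the four mean-value arguments of [5], two for termination and two for convergence. The proof extracts no subsequences and needs no separate stage for the Hessian.
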